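\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
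\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}

\title{Near-Optimal Quantum Search for the Exact Lasso Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum LARS algorithms of Doriguello, Lim, Pun, Rebentrost, and Vaidya (Quantum'25) search all $d$ features afresh at every kink of the Lasso path, so their search cost for $T$ kinks scales as $T\sqrt d$. The faster of the two needs an incoherent design and returns only an approximate path. We give a quantum algorithm that amortises the search over the whole path and returns the exact path. For an arbitrary $n\times d$ design and any margin $\epsilon$ it makes $\Ot(\rho\epsilon^{-1}\sqrt{dK}+nK)$ queries, where $\rho$ is the normalised $\ell_1$-length of the dual path and $K$ counts the features that come within $\epsilon$ of being active. Under the hypotheses of Doriguello \emph{et al.}, this replaces $T\sqrt d$ by $\sqrt{Td}$ in the running time, up to a factor logarithmic in the range of penalties. It also removes the approximation error and the dependence on the pseudo-inverse of the active columns. For a Gaussian design and every response vector, the path up to $k$ active features takes $\Ot(\sqrt{ndk}+nk)$ queries over any polynomial range of penalties. We prove lower bounds that match the search terms up to logarithmic factors, both for incoherent and for Gaussian designs. The main new tool is a screening test that keeps no record for any feature and whose squared costs nevertheless have a small sum along the path.
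\end{abstract}

\tableofcontents

\section{Introduction}

Regression problems with far more features than observations are usually made well posed by asking for a sparse model. Given a design matrix $\X\in\mathbb R^{n\times d}$ and observations $\y\in\mathbb R^n$, the Lasso~\cite{Tib96} does so through an $\ell_1$-penalty:
\[
\hat\bbeta(\lambda)\in\argmin_{\bbeta\in\mathbb R^d}\mathcal L^{(\lambda)}(\bbeta),\qquad
\mathcal L^{(\lambda)}(\bbeta)\triangleq\frac12\|\y-\X\bbeta\|_2^2+\lambda\|\bbeta\|_1 .
\]
A good penalty $\lambda$ is seldom known beforehand, so one computes the \emph{regularisation path} $\{\hat\bbeta(\lambda):\lambda\ge\lambda_*\}$ down to some $\lambda_*>0$. When $d\gg n$, most features typically never enter this path, and most of the work goes into ruling them out. This is a search problem. We study how cheaply a quantum computer can solve it over the path as a whole.

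\subsection{Least Angle Regression algorithm}

The path is piecewise linear, with kinks $\|\X^\top\y\|_\infty=\lambda_0>\lambda_1>\cdots$ at which the active set $\A$ changes. The LARS or homotopy algorithm~\cite{EHJT04,OPT00} moves from one kink to the next in time $O(nd)$, most of which is spent looking for the next feature to join $\A$.

Doriguello \emph{et al.}~\cite[Result~2]{DLPRV25} gave two quantum versions of this step. The first is exact and finds $T$ kinks in total time $\Ot(nT\sqrt d+nT^2)$. The second, their main algorithm, assumes \emph{mutual incoherence} $\alpha\in(0,1)$ and \emph{mutual overlap} $\gamma\in(0,1)$: for all $\A\subseteq[d]$ with $|\A|\le T$,
\begin{equation}\label{eq:hyp}
\max_{j\notin\A}\|\X_\A^+\X_j\|_1\le\alpha,\qquad
\|\X^\top(\Id-\X_\A\X_\A^+)\y\|_\infty\ge\gamma\|\X\|_{\max}\|(\Id-\X_\A\X_\A^+)\y\|_1 .
\end{equation}
It returns $T$ kinks of a path $\widetilde\bbeta(\lambda)$ that minimises $\mathcal L^{(\lambda)}$ up to an error $\lambda\epsilon\|\widetilde\bbeta(\lambda)\|_1$. Summed over the iterations, its stated running time is
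\begin{equation}\label{eq:old}
\Ot\left(\frac{\gamma^{-1}+\chi}{(1-\alpha)\epsilon}\,T\sqrt d+nT^2\right),\qquad
\chi\triangleq\sqrt n\,\|\X\|_{\max}\max_\A\|\X_\A^+\|_2 .
\end{equation}
To our knowledge these are the best quantum bounds available for the Lasso path.

\subsection{Our work}

Grover search finds $T$ marked elements among $d$ with $O(\sqrt{Td})$ queries, provided the marks are fixed in advance. In LARS they are not, because each new feature bends the path and thereby decides which feature comes next. We show that the square-root saving is available all the same. Our bounds depend on the following properties of the true path.

\begin{definition}\label{def:param}
Let $s=1/\lambda$ and $\br(\lambda)\triangleq\y-\X\hat\bbeta(\lambda)$. The \emph{dual path} is $\bu(s)\triangleq s\,\br(1/s)$, with $\bu(0)=\mathbf 0$. Column $j$ is \emph{active} at $s$ if $|\X_j^\top\bu(s)|=1$. Let $T(s)$ be the number of kinks in $(0,s]$, and let
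\[
\rho(s)\triangleq\|\X\|_{\max}\int_0^s\|\bu'(t)\|_1\,\mathrm dt,\qquad
K_\epsilon(s)\triangleq\Big|\Big\{j\in[d]:\max_{t\le s}|\X_j^\top\bu(t)|>1-\epsilon\Big\}\Big| .
\]
We omit the argument when it is $s_*\triangleq1/\lambda_*$.
\end{definition}

Thus $K_\epsilon$ counts the features that become active or nearly so. The length $\rho$ never exceeds $\sqrt n\|\X\|_{\max}\|\y\|_2/\lambda_*$ (see \eqref{eq:segment} below). For instance, $\rho=O(1)$ if all data lie in $[-1,1]$ and $\lambda_*=\Omega(n)$. Our time bounds, but not our query bounds, use the genericity assumption customary for LARS, which is recalled in Section~\ref{sec:path}.

\begin{result}[Informal version of Theorem~\ref{thm:main}]\label{res:main}
For every $\X$, $\y$, $\lambda_*<\lambda_0$, and $\epsilon\in(0,1/2]$, a quantum algorithm returns the exact path on $[\lambda_*,\infty)$ with high probability using
\[
\Ot\Big(\frac\rho\epsilon\sqrt{dK_\epsilon}+nK_\epsilon\Big)
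\]
queries to $\X$. For generic inputs the path can be computed in time $\Ot(\rho\epsilon^{-1}\sqrt{dM}+nM^2)$, where $M=K_\epsilon+T$.
\end{result}

Here $\epsilon$ affects only the cost, and no incoherence is required. Under \eqref{eq:hyp} both parameters can be bounded, which gives the following improvement of \eqref{eq:old}.

\begin{result}[Informal version of Theorem~\ref{thm:incoherent}]\label{res:incoherent}
Assume \eqref{eq:hyp} and let $L=1+\ln(\lambda_0/\lambda_T)$. For generic inputs, a quantum algorithm returns the exact path for all $\lambda\ge\lambda_T/(1-\epsilon)$ with high probability in total time
\[
\Ot\left(\frac{L\,\gamma^{-1}}{(1-\alpha)\epsilon}\sqrt{Td}+nT^2\right).
\]
\end{result}

The search term is smaller than in \eqref{eq:old} by a factor of at least $\sqrt T/L$, the quantity $\chi$ has disappeared, and the output has no error. The only role left for $\epsilon$ is to say how close to $\lambda_T$ the output reaches. (The algorithm behind \eqref{eq:old} stops short in a similar way, since it inflates each joining time by a factor $1+\Theta(\epsilon)$.) Table~\ref{tab:results} collects the bounds.

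\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Algorithm}&\textbf{Error}&\textbf{Total time for $T$ kinks}\\\hline
Classical LARS~\cite{EHJT04}&$0$&$O(nTd)$\\\hline
Simple quantum LARS~\cite{DLPRV25}&$0$&$\Ot(nT\sqrt d+nT^2)$\\\hline
Approximate quantum LARS~\cite{DLPRV25}&$\lambda\epsilon\|\widetilde\bbeta\|_1$&$\Ot\big(\frac{\gamma^{-1}+\chi}{(1-\alpha)\epsilon}T\sqrt d+nT^2\big)$\\\hline
Theorem~\ref{thm:incoherent}&$0$&$\Ot\big(\frac{L\gamma^{-1}}{(1-\alpha)\epsilon}\sqrt{Td}+nT^2\big)$\\\hline
Lower bound (Section~\ref{sec:lower-inc})&$\lambda\epsilon\|\widetilde\bbeta\|_1$&$\Omega\big(\frac{\gamma^{-1}}{\epsilon}\sqrt{Td}\big)$\\\hline
\end{tabular}
\caption{Comparison under \eqref{eq:hyp}. Theorem~\ref{thm:incoherent} covers $\lambda\ge\lambda_T/(1-\epsilon)$. The lower bound holds for $T=O(\gamma^{-2})$ and large enough $n\le d$, already with $\alpha\le1/2$ and $L=O(1)$.}
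\label{tab:results}
\end{table}

Gaussian designs cease to be incoherent well before the end of the path,\footnote{For fixed $\A$ and $j\notin\A$, the vector $\X_\A^+\X_j$ has conditional law $\mathcal N(\mathbf0,(\X_\A^\top\X_\A)^{-1})$, so its $\ell_1$-norm is typically $\Omega(|\A|/\sqrt n)$. The argument given in~\cite{DLPRV25} for the larger range $|\A|=O(n/\log d)$ controls the inner product with one fixed sign vector. We do not use it.} but Result~\ref{res:main} still applies to them.

\begin{result}[Informal version of Theorem~\ref{thm:gauss}]\label{res:gauss}
Let $\X$ have i.i.d.\ $\mathcal N(0,1)$ entries. With high probability the following holds for every $\y$, even one that depends on $\X$. Over any range with $\lambda_0/\lambda_*\le\poly(d)$, the exact path up to $k$ active features takes $\Ot(\sqrt{ndk}+nk)$ queries. With no limit on the active set it takes $\Ot(n\sqrt d+n^2)$ queries.
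\end{result}

For $d\ge n^2$, the entire range therefore needs about as many queries as a single iteration of the exact algorithm of~\cite{DLPRV25}. None of the three search terms can be improved in general.

\begin{result}[Informal version of Theorems~\ref{thm:lower} and~\ref{thm:lower-gauss}]
There are incoherent designs that require $\Omega(\rho\epsilon^{-1}\sqrt{dK_\epsilon})$ quantum queries, even for a single $\lambda$ and with error $\lambda\epsilon\|\widetilde\bbeta\|_1$ allowed. Any algorithm with the guarantee of Result~\ref{res:gauss} requires $\widetilde\Omega(\sqrt{ndk})$ queries.
\end{result}

Our algorithm runs classical LARS on a small working set, and uses quantum search to add each feature to this set before it becomes active. A classical algorithm could amortise such screening by remembering how far each feature is from activity. An algorithm running in time $o(d)$ cannot keep such records, and this is the main obstacle.

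We get around it as follows. Cut the dual path into $N\approx\rho/\epsilon$ steps of equal length, and rescale so that each correlation $\X_j^\top\bu$ moves by at most one unit per step. With a budget of $\Ot(C)$ queries one can learn two things about a feature from scratch. One is its correlation over the last $C$ steps, to unit accuracy but only up to a common additive constant. The other is its distance from activity, to accuracy $N/C$. So one can check whether the feature has just exceeded its own recent maximum while lying within about $N/C$ of activity. This happens $\Ot(N/C)$ times in each of $N/C$ windows. The number of such events multiplied by the \emph{square} of the budget is thus $\Ot(N^2)$ for every $C$. Sums of squared costs are what govern variable-time quantum search, and the total comes to $\Ot(N\sqrt{dK_\epsilon})$.

The result has limits. We do not reduce the classical term $nT^2$. Result~\ref{res:incoherent} gains nothing in $T$ when $\lambda_0/\lambda_T$ exceeds $e^{\sqrt T}$. For designs with many near-duplicate columns, $K_\epsilon$ can be much larger than $T$. Finally, the time-efficient algorithm uses $\Ot(nM)$ words of QRAM and $\Ot(\rho/\epsilon)$ qubits, whereas the QRAMs of~\cite{DLPRV25} have size $O(n)$.

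Section~\ref{sec:prelim} fixes the model and builds two quantum subroutines. Section~\ref{sec:path} recalls what we need about the path. Section~\ref{sec:alg} presents the algorithm and its two applications, and Section~\ref{sec:lower} proves the lower bounds.

\subsection{Related work}

Discarding features through the dual problem goes back to the safe rules of El Ghaoui \emph{et al.}~\cite{EVR12}. Wang \emph{et al.}~\cite{WWY15} developed them using the description of $\bu(s)$ as a projection. The strong rules of Tibshirani \emph{et al.}~\cite{TBF12} rest on a bound for the slope of the correlations, and our proof of Theorem~\ref{thm:incoherent} uses a bound of the same kind. Mairal and Yu~\cite{MY12} showed that the number of kinks can be exponential, which is one reason to want a query bound that does not involve it.

For a single $\ell_1$-constrained problem with normalised data and additive error $\varepsilon$, Chen and de Wolf~\cite{CdW23} gave an $\Ot(\sqrt d/\varepsilon^2)$ quantum algorithm and an $\Omega(\sqrt d/\varepsilon^{3/2})$ lower bound. Both of our lower bounds are reductions from their set-finding problem, as is the quantum lower bound in~\cite{DLPRV25}. Liu and Ji~\cite{LJ25} speed up the Lasso in the opposite regime $n\gg d$. Bellante \emph{et al.}~\cite{BVZ25} quantise orthogonal matching pursuit. Apers and Gribling~\cite{AG23} and Objois and Vladu~\cite{OV25} use quantum search to select constraints of a tall linear program. None of these works traces the Lasso path.

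Several of our tools are borrowed. Searching for the first place where a guess fails is the idea of Lin and Lin~\cite{LL16}; see also~\cite{BTT22,Vih25}. Variable-time search is due to Ambainis~\cite{Amb10}. Our Lemma~\ref{lem:load} adapts the recursive amplification of H\o yer \emph{et al.}~\cite{HMW03} and Ambainis \emph{et al.}~\cite{AKV23} so that it reports when its budget is too small. Looking for changes over dyadic time intervals is standard in robust interior point methods~\cite{LV21}, and estimating small increments with few samples is the principle of multilevel Monte Carlo~\cite{Gil08}. What we add is the test of Section~\ref{sec:test}, its counting bound, and its use on a curve that depends on the outcome of the search.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $[d]=\{1,\dots,d\}$. We write $\X_j$ for the $j$-th column of $\X$, $\X_\A$ for the submatrix with columns in $\A$, $\X_\A^+$ for its pseudo-inverse, and $\|\X\|_{\max}=\max_{i,j}|X_{ij}|$. For $\A=\varnothing$ the projector $\X_\A\X_\A^+$ is zero. A \emph{dyadic interval} has the form $[i2^k,(i+1)2^k]$ with integers $i,k\ge0$. For $\ell\ge1$, a subinterval of $[0,2^\ell]$ with integer endpoints splits into at most $2\ell$ dyadic intervals, and into at most $\ell+1$ if it starts at $0$. The notation $\Ot(\cdot)$ hides factors polylogarithmic in $n$, $d$, $1/\delta$, and the parameters appearing in the bound, where $\delta$ is the failure probability.

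\subsection{Concentration bounds}

Besides the Hoeffding and Chernoff inequalities~\cite{Ver18}, we use two standard facts.

\begin{fact}[\cite{DS01}]\label{fact:sv}
Let $\mathbf G\in\mathbb R^{p\times q}$ have i.i.d.\ $\mathcal N(0,1)$ entries and let $t>0$. With probability at least $1-2e^{-t^2/2}$, every unit vector $\mathbf x$ satisfies $\big|\|\mathbf G\mathbf x\|_2-\sqrt p\big|\le\sqrt q+t$.
\end{fact}

\begin{fact}\label{fact:tail}
For $a\ge0$, the tail $\Psi(a)=\mathbb P[|\mathcal N(0,1)|>a]$ satisfies $\Psi(a)\le e^{-a^2/2}$ and $-\Psi'(a)/\Psi(a)\le a+1$.
\end{fact}

\subsection{Computational model}

We use the model of~\cite{CdW23,DLPRV25}. A query maps $|i,j\rangle|0\rangle$ to $|i,j\rangle|X_{ij}\rangle$. The vector $\y$ and the number $\|\X\|_{\max}$ are given classically. Any known upper bound may replace $\|\X\|_{\max}$ throughout. A classical computer can write to a QRAM, which quantum circuits read in superposition. Queries and QRAM accesses take polylogarithmic time. Arithmetic on real numbers has unit cost, and rounding errors are ignored. ``Exact'' is meant in this arithmetic model.

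\begin{fact}[KP-tree~\cite{KP17,CdW23}]\label{fact:kp}
A vector $\bv\in\mathbb R^n\setminus\{\mathbf0\}$ can be stored in QRAM in time $\Ot(n)$ so that $\sum_i\sqrt{|v_i|/\|\bv\|_1}\,|i\rangle|\sign v_i\rangle$ can be prepared in time $\poly\log n$.
\end{fact}

\subsection{Quantum subroutines}

\begin{fact}[\cite{BHMT02}]\label{fact:amp}
Let a circuit $U$ set a flag qubit with probability $q$.
\begin{enumerate}
\item One round of amplitude amplification uses $U$ or $U^\dagger$ three times and two reflections. It multiplies the flagged component of the output by $3-4q$.
\item Amplitude estimation followed by a median estimates $q$ within $\Delta$, except with probability $\nu$, using $O((1+1/\Delta)\log(2/\nu))$ applications of $U$ and $U^\dagger$.
\end{enumerate}
\end{fact}

A \emph{stored curve} is a continuous piecewise linear map $\bz$ from an interval starting at $0$ to $\mathbb R^n$, with $\bz(0)=\mathbf0$ and $\|\X\|_{\max}\|\bz'\|_1=1$ on each piece. The QRAM holds its sorted breakpoints and a KP-tree for the direction of each piece. Appending a piece or replacing the last one takes time $\Ot(n)$. By H\"older's inequality, every function $\X_j^\top\bz(\cdot)$ is $1$-Lipschitz.

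\begin{lemma}\label{lem:increment}
Let $\bz$ be a stored curve with $P$ pieces, and let $D,\Delta>0$. There is a circuit that, controlled on $(j,t,t')$ with $0\le t'-t\le D$, estimates $\X_j^\top(\bz(t')-\bz(t))$ within $\Delta$, except with probability $\nu$. It makes $O((1+D/\Delta)\log(2/\nu))$ queries, and its time is larger by a factor $\poly\log(ndP)$.
\end{lemma}
\begin{proof}
Assume $t<t'$. Choose a piece with probability proportional to the length of its intersection with $[t,t']$. If its direction is $\bv$, choose $i$ with probability $|v_i|/\|\bv\|_1$ and put $Y=\sign(v_i)X_{ij}/\|\X\|_{\max}\in[-1,1]$. On that piece $\bz'=\bv/(\|\X\|_{\max}\|\bv\|_1)$, so the increment equals $(t'-t)\mathbb E[Y]$.

The probability of any range of consecutive pieces is determined by $t$, $t'$, and two breakpoints. Hence the first choice can be made coherently, one bit of the index at a time. The second is Fact~\ref{fact:kp}. A query and a controlled rotation then set a flag with probability $(1+\mathbb E[Y])/2$. We estimate this probability within $\Delta/(2D)$ by Fact~\ref{fact:amp}.
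\end{proof}

The second subroutine examines a list of items through tests $V_1,\dots,V_h$ of growing cost. Each test is a circuit that is controlled on an item, uses its own workspace, and writes ``pass'' or ``fail''. Let $p_r(i)$ be the probability that item $i$ passes all of $V_1,\dots,V_r$, with $p_0(i)=1$. The \emph{load} of the list is
\[
\Phi\triangleq\sum_{r=0}^h\phi_r,\qquad\text{where}\quad\phi_r\triangleq9^{r-h}\sum_ip_r(i).
\]

\begin{lemma}[Load test]\label{lem:load}
Suppose that an item can be computed from its position in time $\kappa$, and that $V_r$ takes time at most $\kappa3^r$. There is an algorithm of time $O(\kappa3^h\poly(h)\log(2/\delta))$ that declares the list \emph{heavy} or \emph{light} so that, with probability at least $1-\delta$,
\begin{enumerate}
\item the answer is heavy if some item has $p_h(i)\ge1/2$;
\item the answer is light if $\Phi\le1/(16h)$.
\end{enumerate}
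The same holds with queries in place of time.
\end{lemma}
\begin{proof}
Let $m$ be the length of the list. If $m=0$, answer light. If $m>9^h$, then $\Phi>1$ and we answer heavy. Otherwise let $r_0\le h$ be the largest integer with $m\le9^{h-r_0}$, and pad the list to length $9^{h-r_0}$ with dummy items that count as failed.

Let $U_{r_0}$ prepare the uniform superposition over the padded list and run $V_1,\dots,V_{r_0}$. For $r_0\le r<h$, let $U_{r+1}$ apply one round of amplitude amplification to $U_r$, with the flag ``no failure so far'', and then run $V_{r+1}$. Let $q_r$ be the probability that $U_r$ ends with no failure. Then $q_{r_0}=\phi_{r_0}$. Each amplification multiplies the whole flagged component by the scalar $3(1-\frac43q_r)$, so
\[
q_r=\phi_r\prod_{k=r_0}^{r-1}\Big(1-\frac43q_k\Big)^2\le\phi_r .
\]
In case 2, every $q_r$ is at most $1/(16h)$. In case 1 we have $\phi_h\ge1/2$. Then either $q_r\ge1/(8h)$ for some $r<h$, or $q_h\ge\frac12(1-\frac1{6h})^{2h}\ge\frac13$. So $\max_rq_r\ge1/(8h)$. By a Chernoff bound, $O(h\log(2h/\delta))$ runs of each $U_r$ tell the two cases apart.

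The cost of $U_{r+1}$ is three times that of $U_r$ plus $O(\kappa3^r\poly(h))$ for $V_{r+1}$ and the reflections. Hence each $U_r$ costs $O(\kappa3^r\poly(h))$.
\end{proof}

\section{Lasso path and the LARS algorithm}\label{sec:path}

A \emph{kink} is a value of $s$, or of $\lambda=1/s$, near which the active set is not constant. An input is \emph{generic} if the columns of $\X$ are in general position in the sense of~\cite{Tib13}, and exactly one index joins or leaves the active set at each kink.

\begin{fact}[\cite{EHJT04,Tib13,WWY15}]\label{fact:path}
A vector $\bbeta$ minimises $\mathcal L^{(\lambda)}$ if and only if it satisfies the KKT conditions: $|\X_j^\top(\y-\X\bbeta)|\le\lambda$ for all $j$, and $\X_j^\top(\y-\X\bbeta)=\lambda\sign\beta_j$ whenever $\beta_j\ne0$. All minimisers have the same residual, and $\bu(s)$ is the Euclidean projection of $s\y$ onto $\mathcal C\triangleq\{\bu:\|\X^\top\bu\|_\infty\le1\}$. There are finitely many kinks, and there is a continuous piecewise linear path of minimisers. Between kinks, with active set $\A$ and signs $\bfeta=\X_\A^\top\bu(s)$,
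\begin{equation}\label{eq:segment}
\bu(s)=s(\Id-\X_\A\X_\A^+)\y+(\X_\A^+)^\top\bfeta,\qquad
\br(\lambda)=(\Id-\X_\A\X_\A^+)\y+\lambda(\X_\A^+)^\top\bfeta .
\end{equation}
For generic inputs the minimiser is unique, and a LARS step over $w$ candidate columns, which finds the next kink and updates $\X_\A^+$, takes time $O(nw)$.
\end{fact}

For a \emph{working set} $\W\subseteq[d]$, let $\bu^\W$ be the dual path of the problem with design $\X_\W$. In particular $\bu^\varnothing(s)=s\y$. Let $s^\W$ be the least $s$ such that $|\X_j^\top\bu^\W(s)|=1$ for some $j\notin\W$, or $\infty$ if there is none.

\begin{lemma}\label{lem:working}
For $s\le s^\W$ we have $\bu^\W(s)=\bu(s)$, and any minimiser for $\X_\W$, padded with zeros, is a minimiser for $\X$. Moreover, $s^\W$ does not decrease when $\W$ grows.
\end{lemma}
\begin{proof}
By continuity, $|\X_j^\top\bu^\W(s)|\le1$ for $j\notin\W$ and $s\le s^\W$. So the padded vector satisfies the KKT conditions. It follows that $s^\W$ is also the first time at which a column outside $\W$ is active on the true path, and this time is monotone in $\W$.
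\end{proof}

\section{Quantum algorithms}\label{sec:alg}

Section~\ref{sec:test} constructs the screening test and Section~\ref{sec:lars} builds the path algorithm on it. Sections~\ref{sec:incoherent} and~\ref{sec:gauss} bound its parameters for incoherent and for Gaussian designs.

\subsection{A screening test without memory}\label{sec:test}

Fix $\epsilon\in(0,1/2]$ and a guess $\bar\rho\ge1$ for $\rho$. Let $\ell$ be the least positive integer with $2^\ell\ge\bar\rho(6\ell+2)/\epsilon$, and set
\[
N\triangleq2^\ell,\qquad g\triangleq6\ell+2,\qquad H\triangleq g/\epsilon .
\]
Then $H\bar\rho\le N=\Ot(\bar\rho/\epsilon)$. We reparametrise the dual path by the \emph{clock} $\tau(s)\triangleq H\rho(s)$, putting $\bz(\tau(s))\triangleq H\bu(s)$. We call $\bz$ the \emph{true curve}. It has the normalisation of a stored curve, and any $\bu^\W$ is turned into a stored curve in the same way.

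A column $j$ and a sign determine a $1$-Lipschitz function $f=\pm\X_j^\top\bz$ with $f(0)=0$. On the true curve $f\le H$, and the column is active when $f=H$ for one of the signs. It is counted by $K_\epsilon$ if $f$ ever exceeds $H-g=(1-\epsilon)H$. For integers $a\le b$ with $b\ge0$, write
\[
f[a,b]\triangleq\max\{f(t):t\in\mathbb Z,\ \max\{a,0\}\le t\le b\}.
\]

\begin{definition}\label{def:item}
An \emph{item} consists of a column, a sign, and a dyadic interval $[a,b]\subseteq[0,N]$. On a given curve, the item is \emph{urgent} if
\[
f[a,b]\ge f[0,a]+3\qquad\text{and}\qquad f[a,b]\ge H-g+3 .
\]
For an integer $C\in[N]$, it is \emph{$C$-plausible} if $b-a>C$, or if
\[
f[a,b]\ge f[a-C,a]+1\qquad\text{and}\qquad f[a,b]\ge H-g+3-2N/C .
\]
\end{definition}

There are fewer than $4dN$ items. Both properties depend only on the curve up to the right endpoint $b$. The next three lemmas show that a column produces an urgent item before it becomes active, that plausible items are rare, and that urgent items can be told from implausible ones cheaply.

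\begin{lemma}\label{lem:urgent}
If $f(t)\ge H-1$ at an integer $t\le N$, then $f$ has an urgent item with right endpoint at most $t$.
\end{lemma}
\begin{proof}
Let $F(i)=f[0,i]$, and let $t_0\le t$ be the first integer with $F(t_0)\ge H-g$. Since $F(0)=0<H-g$ and $f$ is $1$-Lipschitz, $F(t_0)\le H-g+1$. So $F(t)-F(t_0)\ge g-2=6\ell$. Split $[t_0,t]$ into at most $2\ell$ dyadic intervals. One of them, $[a,b]$, has $F(b)\ge F(a)+3$. The maximum defining $F(b)$ is then attained in $[a,b]$, so $f[a,b]=F(b)\ge F(a)+3\ge H-g+3$.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose $f\le H$ on $[0,t]$. For every $C\in[N]$, the function $f$ has $O(\ell^2N^2/C^2)$ $C$-plausible items with right endpoint at most $t$. If one of its items in this range is $N$-plausible, then $f$ exceeds $H-g$ somewhere on $[0,t]$.
\end{lemma}
\begin{proof}
Fewer than $2N/C$ dyadic intervals are longer than $C$. Group the others by their length and by $\lfloor a/C\rfloor$. This gives at most $2(\ell+1)N/C$ groups. Let $[a,b]$ and $[a',b']$ be plausible intervals of one group with $a<a'$. Then $[a,b]\subseteq[a'-C,a']$, and hence
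\[
f[a',b']\ge f[a'-C,a']+1\ge f[a,b]+1 .
\]
All these values lie in $[H-g+3-2N/C,\,H]$. So a group contains at most $g+2N/C=O(\ell N/C)$ plausible intervals, which proves the count. No interval is longer than $N$, so an $N$-plausible item has $f[a,b]\ge H-g+1$.
\end{proof}

\begin{lemma}\label{lem:test}
For any stored curve, $C\in[N]$, and $\nu\in(0,1)$, there is a circuit of time $\Ot(C\log(2/\nu))$ with the following behaviour. Controlled on an item whose interval lies in the domain of the curve, it passes with probability at least $1-\nu$ if the item is urgent, and with probability at most $\nu$ if the item is not $C$-plausible. The number of pieces of the curve enters the time polylogarithmically and does not enter the query count.
\end{lemma}
\begin{proof}
If $b-a>C$, pass. Otherwise let $a^-=\max\{a-C,0\}$, so that $b-a^-\le\min\{2C,N\}$. We make two kinds of estimates with Lemma~\ref{lem:increment}.

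First, for every dyadic interval $J\subseteq[0,b-a^-]$, estimate the increment of $f$ across $a^-+J$ within $1/(2\ell+2)$. This costs $\Ot(|J|)$ for each $J$. There are at most $\ell+1$ different lengths, and the intervals of one length have total length at most $2C$. So the total cost is $\Ot(C)$. The circuit reserves one slot for each dyadic $J\subseteq[0,\min\{2C,N\}]$, so its layout does not depend on the item. Sums of at most $\ell+1$ estimates give $f(t)-f(a^-)$ within $1/2$ for every integer $t\in[a^-,b]$.

Second, estimate $f(a^-)=f(a^-)-f(0)$ within $N/(2C)$. Taking $D=N$, this also costs $\Ot(C)$.

There are $O(C)$ estimates, so a factor $O(\log(2C/\nu))$ in the cost makes all of them correct except with probability $\nu$. They give $f[a,b]-f[a-C,a]$ within $1$, because $f(a^-)$ cancels. They give $f[a,b]$ within $1/2+N/(2C)\le N/C$. Pass if the first of these two estimates is at least $2$ and the second is at least $H-g+3-N/C$. When the estimates are correct, every urgent item passes and every passing item is $C$-plausible.
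\end{proof}

\subsection{Exact quantum LARS algorithm}\label{sec:lars}

Let $\bar M$, with $1\le\bar M<d$, be a guess for $K_\epsilon+T$. Let $h$ be the least integer with
\begin{equation}\label{eq:h}
9^h\ge N^2d/\bar M .
\end{equation}
For $r\in[h]$, let $V_r$ be the circuit of Lemma~\ref{lem:test} with $C_r=\min\{3^r,N\}$ and $\nu=1/(4dNh)$. With these circuits, a load test (Lemma~\ref{lem:load}) takes time
\begin{equation}\label{eq:testcost}
\Ot(3^h)=\Ot\Big(\frac{\bar\rho}\epsilon\sqrt{d/\bar M}\Big).
\end{equation}
An urgent item has $p_h\ge1-h\nu\ge1/2$. So a list that contains one is declared heavy, unless the load test errs.

Order the items by right endpoint, breaking ties by length, column, and sign. Exactly $2d\sum_{k=0}^\ell\lfloor b/2^k\rfloor$ items have right endpoint at most $b$, so an item can be computed from its position in polylogarithmic time. Algorithm~\ref{alg:main} processes the items in this order. It runs for at most $Q\triangleq c_0h^2\ell^2\bar M$ rounds, where $c_0$ is a large absolute constant.

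\begin{algorithm}[t]
\caption{One run of the exact quantum LARS algorithm}\label{alg:main}
\DontPrintSemicolon
\KwIn{$\X$, $\y$, $s_*$, $\epsilon$, and guesses $\bar\rho$, $\bar M$}
\KwOut{The path for $s\le s_*$, or \textsc{overflow}, or \textsc{timeout}}
$\W\gets\varnothing$, $s^-\gets0$; all items are unprocessed\;
\For{$Q$ rounds}{
 $s^+\gets$ the smaller of $s_*$ and the first kink after $s^-$ of the problem with design $\X_\W$\label{line:plus}\;
 Update the stored curve to represent $\bu^\W$ on $[0,s^+]$; let $\tau^+$ be its final clock value\;
 $\mathcal S\gets$ the list of unprocessed items with right endpoint at most $\tau^+$\;
 \eIf{the load test declares $\mathcal S$ heavy}{
  By binary search, find $m$ such that the first $m-1$ items of $\mathcal S$ were declared light and the first $m$ were declared heavy\;
  Mark these $m$ items as processed\;
  Read the column of the $m$-th item and add it to $\W$\;
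 }{
  Mark all items of $\mathcal S$ as processed\;
  \lIf{$\tau^+>N$}{\Return \textsc{overflow}}
  Accept the path of $\X_\W$ on $[s^-,s^+]$ and set $s^-\gets s^+$\;
  \lIf{$s^-=s_*$}{\Return the accepted path}
  Update the active set at the kink $s^-$\;
 }
}
\Return \textsc{timeout}\;
\end{algorithm}

The binary search maintains one prefix declared light, initially the empty one, and one declared heavy, initially $\mathcal S$. It does not need the answers to be monotone. We call a round heavy or light according to the answer for $\mathcal S$. The \emph{frontier} is the least $s\ge s^-$ such that every processed item has right endpoint at most $\tau(s)$.

The stored curve may be wrong beyond $s^\W$. The next lemma shows that no item on the wrong part is ever processed.

\begin{lemma}\label{lem:correct}
Suppose that no load test errs. Then:
\begin{enumerate}
\item When an item is processed, the stored curve equals the true curve up to its right endpoint.
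\item The computed path is exact up to the frontier. In particular, every accepted segment is exact.
\item If the run overflows, then $\rho(s')>\bar\rho$, where $s'$ is the smaller of $s_*$ and the first true kink after $s^-$.
\end{enumerate}
\end{lemma}
\begin{proof}
We maintain the following invariant: $s^-<s^\W$; every processed item has right endpoint at most $\tau(s^\W)$; and every processed item that is urgent on the true curve has its column in $\W$. It holds at the start. By Lemma~\ref{lem:working}, enlarging $\W$ does not break it, and the stored and true curves agree up to clock value $\tau(\min\{s^+,s^\W\})$. Consider one round.

\emph{Case 1: $s^\W\le s^+$ and $\tau(s^\W)\le N$.} For some $j\notin\W$ and some sign we have $f(\tau(s^\W))=H$, so $f(\lfloor\tau(s^\W)\rfloor)\ge H-1$. By Lemma~\ref{lem:urgent}, column $j$ has an item with right endpoint at most $\tau(s^\W)\le\tau^+$ that is urgent on both curves. By the invariant this item is unprocessed, so it belongs to $\mathcal S$. No prefix containing it is declared light. Hence the round is heavy, and no later item is processed.

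\emph{Case 2: $s^\W>s^+$ or $\tau(s^\W)>N$.} Every item of $\mathcal S$ has right endpoint at most $\min\{\tau^+,N\}\le\tau(s^\W)$.

In both cases, the items processed in the round have right endpoint at most $\tau(\min\{s^+,s^\W\})$. This proves part 1. A list declared light contains no urgent item. So the only processed item that can be urgent is the $m$-th item of a heavy round, and its column joins $\W$.

A light round must fall under Case 2. If $\tau^+\le N$, then $s^\W>s^+$, since otherwise $\tau(s^\W)\le\tau^+\le N$. So the update of $s^-$ preserves the invariant. No round moves the frontier beyond $\min\{s^+,s^\W\}$, and part 2 follows from Lemma~\ref{lem:working}. If instead $\tau^+>N$, then $\tau(\min\{s^+,s^\W\})>N\ge H\bar\rho$. The true path has no kink strictly between $s^-$ and $\min\{s^+,s^\W\}$, so this minimum is at most $s'$. This proves part 3.
\end{proof}

\begin{lemma}\label{lem:rounds}
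Suppose that no load test errs, and let $s\le s_*$. The number of rounds that end with the frontier at most $s$ is at most $T(s)+O\big(h^2\ell^2(\bar M+K_\epsilon(s))\big)$. For large enough $c_0$, this is less than $Q$ whenever $K_\epsilon(s)+T(s)\le\bar M$.
\end{lemma}
\begin{proof}
Each light round either ends the run or accepts a new true kink. So at most $T(s)+1$ of these rounds are light.

To each item $i$ with right endpoint at most $\tau(s)$, assign the weight
\[
w(i)=9^{-h}+\sum_{r=1}^h9^{r-h}\big(\mathbf 1[i\text{ is $C_r$-plausible on the true curve}]+\nu\big).
\]
These weights do not depend on the run. The prefix processed in a heavy round has load greater than $1/(16h)$. By Lemma~\ref{lem:correct}(1) and Lemma~\ref{lem:test}, this load is at most the total weight of the prefix. No item is processed twice, so the number of heavy rounds in question is at most $16h\sum_iw(i)$.

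The terms $9^{-h}$ and $\nu$ contribute at most $4dN9^{-h}+1=O(\bar M)$ to $\sum_iw(i)$. By Lemma~\ref{lem:count} and \eqref{eq:h}, each $r$ with $3^r<N$ contributes
\[
9^{r-h}\cdot2d\cdot O(\ell^2N^2/9^r)=O(\ell^2\bar M).
\]
If $3^r\ge N$, then $C_r=N$. By the same lemma, only columns counted by $K_\epsilon(s)$ then have plausible items, and each has $O(\ell^2)$ of them. Such an $r$ contributes $O(\ell^2K_\epsilon(s))$. Altogether $\sum_iw(i)=O\big(h\ell^2(\bar M+K_\epsilon(s))\big)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\X\in\mathbb R^{n\times d}$, $\y\in\mathbb R^n$, $0<\lambda_*<\lambda_0$, $\epsilon\in(0,1/2]$, and $\delta\in(0,1)$. Without being given $\rho$, $K_\epsilon$, or $T$, a quantum algorithm can output an exact regularisation path on $[\lambda_*,\infty)$, with probability at least $1-\delta$,
\begin{enumerate}
\item for generic inputs, in time $\Ot\big(\rho\epsilon^{-1}\sqrt{dM}+nM^2\big)$, where $M=K_\epsilon+T$;
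\item for all inputs, with $\Ot\big(\rho\epsilon^{-1}\sqrt{dK_\epsilon}+nK_\epsilon\big)$ queries to $\X$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Run Algorithm~\ref{alg:main} repeatedly, starting from $\bar\rho=\bar M=1$. Double $\bar\rho$ after an overflow and $\bar M$ after a timeout. If $\bar M\ge d$, run classical LARS on all of $\X$ instead. A run makes $O(Q\log(dN))$ load tests. In the $i$-th run we set their error probabilities to sum to at most $\delta/(2i^2)$. With probability at least $1-\delta$ no test ever errs, and we assume this from now on.

By Lemma~\ref{lem:correct}, any path returned is exact, and an overflow implies $\bar\rho<\rho$. By Lemma~\ref{lem:rounds} with $s=s_*$, a timeout implies $\bar M<M$. So $\bar\rho\le2\rho$ and $\bar M\le2M$ throughout, and there are $O(\log(2\rho M))$ runs. (Both $\rho$ and $K_\epsilon$ are at least $1$, since $\lambda_*<\lambda_0$.)

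A run has at most $Q=\Ot(\bar M)$ rounds, so $|\W|=\Ot(\bar M)$. A round consists of $O(\log(dN))$ load tests of cost \eqref{eq:testcost}, one LARS step of cost $O(n|\W|)$, and $\Ot(n)$ operations to store a piece and read a column. The active set is updated only at true kinks, so genericity of the full input suffices. A run therefore takes time $\Ot(\bar\rho\epsilon^{-1}\sqrt{d\bar M}+n\bar M^2)$. The classical fallback occurs only if $d\le2M$, and then it costs $O(ndT)=O(nM^2)$.

\emph{Part 2.} Replace line~\ref{line:plus} by $s^+\gets s_*$. The whole path for $\X_\W$ is computed without further queries, since the columns of $\W$ have been read. Lemma~\ref{lem:correct} holds with the same proof and with $s'=s_*$. The first light round now ends the run, so the term $T(s)$ disappears from Lemma~\ref{lem:rounds}. Hence a timeout implies $\bar M<K_\epsilon$. A run makes $\Ot(\bar\rho\epsilon^{-1}\sqrt{d\bar M})$ queries in load tests and $\Ot(n\bar M)$ queries to read columns. The fallback reads $nd\le2nK_\epsilon$ entries.
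\end{proof}

\subsection{Incoherent design matrix}\label{sec:incoherent}

Incoherence limits how fast a correlation can move. A feature that is nearly active must then join soon afterwards, so $K_\epsilon$ is bounded by a number of kinks.

\begin{theorem}\label{thm:incoherent}
Consider a generic input whose first kinks are $\lambda_0>\dots>\lambda_T>0$, where $T\ge1$. Assume \eqref{eq:hyp} for the active sets of the segments above $\lambda_T$, including the empty set. Let $L=1+\ln(\lambda_0/\lambda_T)$. Given $T$, $\alpha$, $\epsilon\in(0,1/2]$, and $\delta$, a quantum algorithm outputs, with probability at least $1-\delta$, the exact path on an interval containing $[\lambda_T/(1-\epsilon),\infty)$ in time
\[
\Ot\left(\frac{L}{\gamma(1-\alpha)\epsilon}\sqrt{Td}+nT^2\right).
\]
\end{theorem}
\begin{proof}
Put $\epsilon'=(1-\alpha)\epsilon$ and $s^\dagger=(1-\epsilon)/\lambda_T$. We claim that
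\begin{equation}\label{eq:incparams}
\rho(1/\lambda_T)\le2L/\gamma\qquad\text{and}\qquad K_{\epsilon'}(s^\dagger)\le T .
\end{equation}
By \eqref{eq:segment} and \eqref{eq:hyp}, $\|\X\|_{\max}\|\bu'\|_1\le\gamma^{-1}\|\X^\top\bu'\|_\infty$. For $s<1/\lambda_0$ we have $\bu'=\y$, so the first segment contributes at most $1/\gamma$ to $\rho$. On a later segment, $\X_j^\top\bu'=0$ for $j\in\A$, while for $j\notin\A$,
\[
s|\X_j^\top\bu'|=|\X_j^\top\bu-(\X_\A^+\X_j)^\top\bfeta|\le1+\alpha\le2 .
\]
Integrating $2/(\gamma s)$ from $1/\lambda_0$ to $1/\lambda_T$ gives the first claim.

At most $T$ columns are active at some $\lambda>\lambda_T$. For any other column $j$, the slope of $\lambda\mapsto\X_j^\top\br(\lambda)$ on $(\lambda_T,\infty)$ is $(\X_\A^+\X_j)^\top\bfeta\in[-\alpha,\alpha]$. So for $\lambda\ge\lambda_T/(1-\epsilon)$,
\[
\frac{|\X_j^\top\br(\lambda)|}\lambda\le\frac{\lambda_T+\alpha(\lambda-\lambda_T)}\lambda\le\alpha+(1-\alpha)(1-\epsilon)=1-\epsilon' .
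\]
This proves the second claim.

If $2T\ge d$, classical LARS takes time $O(nT^2)$. Otherwise run Algorithm~\ref{alg:main} with margin $\epsilon'$, with $\bar M=2T$, and with $s_*=\infty$. The last stored piece may then be a ray, of which only clock values up to $N$ are used. Start from $\bar\rho=1$, and double it and restart after each overflow, with error probabilities as in Theorem~\ref{thm:main}. Stop as soon as the kink $\lambda_T$ is accepted or a timeout occurs, and output the path up to the frontier.

The output is exact by Lemma~\ref{lem:correct}. Since $K_{\epsilon'}(s^\dagger)+T(s^\dagger)\le\bar M$, Lemma~\ref{lem:rounds} shows that the frontier exceeds $s^\dagger$ at a timeout. Until the algorithm stops, the point $s'$ of Lemma~\ref{lem:correct}(3) is at most $1/\lambda_T$. So $\bar\rho\le4L/\gamma$ by \eqref{eq:incparams}. The cost of a run was computed in the proof of Theorem~\ref{thm:main}, and it gives the stated time.
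\end{proof}

The sets for which \eqref{eq:hyp} is needed have size at most $T$. The hypothesis is therefore implied by that of~\cite{DLPRV25}.

\subsection{Gaussian random design matrix}\label{sec:gauss}

In this section $\X$ has i.i.d.\ $\mathcal N(0,1)$ entries, $d\ge16n$, and $\epsilon=1/(8\ln d)$. We first isolate four properties of $\X$ alone. The rest of the argument is deterministic, which is why it holds for all $\y$ at once.

\begin{lemma}\label{lem:gauss}
With probability $1-O(1/d)$:
\begin{enumerate}
\item $\|\X\|_{\max}\le3\sqrt{\ln d}$;
\item every $\bu\in\mathcal C$ has $\|\bu\|_2\le2$;
\item $\big|\|\X_S\mathbf x\|_2-\sqrt n\big|\le4\sqrt{|S|\ln d}$ for every nonempty $S\subseteq[d]$ and every unit vector $\mathbf x$;
\item for every $\bu\in\mathcal C$, only $O(n\ln d)$ columns have $|\X_j^\top\bu|>1-2\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is Fact~\ref{fact:tail} and a union bound. For part 2, Fact~\ref{fact:sv} for $\X^\top$ with $t=\sqrt d/4$ gives $\frac12\sqrt d\|\bu\|_2\le\|\X^\top\bu\|_2\le\sqrt d$. Part 3 is Fact~\ref{fact:sv} with $t=\sqrt{6|S|\ln d}$ and a union bound over $S$.

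For part 4, let $\mathcal E$ be a net of the ball of radius $2$ with mesh $\epsilon/(3\sqrt{n\ln d})$, and with $B\triangleq\ln(d|\mathcal E|)=O(n\ln d)$. For $\bv\in\mathcal E$ put $p=\mathbb P[|\X_1^\top\bv|>1+\epsilon]$ and $q=\mathbb P[|\X_1^\top\bv|>1-3\epsilon]$. We claim that $q\le1/d+O(p)$. For $\bv\neq\mathbf0$ we have $q=\Psi(a)$ and $p=\Psi(a')$ with $a\le a'\le(1+7\epsilon)a$. If $a^2\ge2\ln d$, then $q\le1/d$. Otherwise Fact~\ref{fact:tail} gives $\ln(q/p)\le(a'-a)(a'+1)=O(\epsilon\ln d)=O(1)$. This proves the claim.

If $dp\ge B$, then some column has $|\X_j^\top\bv|>1+\epsilon$, except with probability $e^{-B}$. If $dp<B$, then $dq=O(B)$. By a Chernoff bound, only $O(B)$ columns then have $|\X_j^\top\bv|>1-3\epsilon$, except with probability $e^{-B}$. So, except with probability $1/d$, one of these two conclusions holds at every point of $\mathcal E$.

Now let $\bu\in\mathcal C$. By parts 1 and 2, some $\bv\in\mathcal E$ has $\|\X^\top(\bu-\bv)\|_\infty\le\epsilon$. The first conclusion is impossible at $\bv$, and the second gives part 4.
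\end{proof}

\begin{theorem}\label{thm:gauss}
With probability $1-O(1/d)$ over $\X$, the following holds for all $\y$, all $\lambda_*\in(0,\lambda_0)$, and all $k\in[n]$. Suppose that $k=n$, or that at most $k$ columns are active at each $\lambda\ge(1-2\epsilon)\lambda_*$. Let $L=1+\ln(\lambda_0/\lambda_*)$. Then
\[
\rho=O\big(L\sqrt{n\ln d}\big)\qquad\text{and}\qquad K_\epsilon=O\big(Lk\ln^{7/2}d\big).
\]
Consequently the exact path on $[\lambda_*,\infty)$ can be computed with $\Ot(L^{3/2}\sqrt{ndk}+Lnk)$ queries. For generic inputs it can be computed in time $\Ot\big(L\sqrt{nd(Lk+T)}+n(Lk+T)^2\big)$.
\end{theorem}
\begin{proof}
Assume the conclusions of Lemma~\ref{lem:gauss}. By \eqref{eq:segment}, $s\bu'(s)=(\Id-\X_\A\X_\A^+)\bu(s)$, so $\|\bu'(s)\|_2\le2/s$. The first segment has Euclidean length at most $2$. So the dual path has Euclidean length at most $2L$, and $\rho\le6L\sqrt{n\ln d}$.

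To bound $K_\epsilon$, consider any piecewise linear curve $\bv(\cdot)$ of Euclidean length $\Lambda$. Let $S$ be the set of columns for which $\X_j^\top\bv$ has total variation at least $\Delta$. By Lemma~\ref{lem:gauss}(3),
\[
|S|\Delta\le\int\|\X_S^\top\bv'\|_1\le\sqrt{|S|}\,\big(\sqrt n+4\sqrt{|S|\ln d}\big)\Lambda .
\]
Therefore
\begin{equation}\label{eq:variation}
\Lambda\le\frac{\Delta}{8\sqrt{\ln d}}\quad\Longrightarrow\quad|S|\le\frac{4n\Lambda^2}{\Delta^2}.
\end{equation}

\emph{Case 1: $k\le n/(2304\ln d)$.} Every active set that occurs for $\lambda\ge(1-2\epsilon)\lambda_*$ has $\|\X_\A^+\|_2\le2/\sqrt n$. So $\|\br'(\lambda)\|_2\le2\sqrt{k/n}$ by \eqref{eq:segment}. On the first segment each $|\X_j^\top\bu|$ is largest at $\lambda_0$, so it suffices to consider $[\lambda_*,\lambda_0]$. Cover this range by $O(L/\epsilon)$ intervals $[\mu,(1+\epsilon)\mu]$ with $\mu\ge\lambda_*$.

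Suppose $|\X_j^\top\br(\lambda)|>(1-\epsilon)\lambda$ somewhere in one such interval. Since $|\X_j^\top\br((1-2\epsilon)\mu)|\le(1-2\epsilon)\mu$, the function $\X_j^\top\br$ varies by at least $\Delta=\epsilon\mu$ on $[(1-2\epsilon)\mu,(1+\epsilon)\mu]$. There $\br$ has length $\Lambda\le6\epsilon\mu\sqrt{k/n}$. By \eqref{eq:variation} there are at most $144k$ such columns. Hence $K_\epsilon=O(Lk\ln d)$.

\emph{Case 2: $k>n/(2304\ln d)$.} Cut the dual path into $O(L\ln^{3/2}d)$ arcs of length at most $\epsilon/(8\sqrt{\ln d})$. A column with $|\X_j^\top\bu|>1-\epsilon$ somewhere on an arc either exceeds $1-2\epsilon$ at the start of the arc, or varies by at least $\epsilon$ along it. By Lemma~\ref{lem:gauss}(4) and \eqref{eq:variation}, there are $O(n\ln d)$ such columns for each arc. Hence $K_\epsilon=O(Ln\ln^{5/2}d)=O(Lk\ln^{7/2}d)$.

The complexities now follow from Theorem~\ref{thm:main}.
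\end{proof}

\begin{remark}
Doriguello et al.\ observed that a sparse $\y$ makes the search cheaper, and the same is true here. In Case~1, $\|\bu'\|_1\le\|\y\|_1+\sqrt n\|\X_\A\X_\A^+\y\|_2\le\|\y\|_1+2\sqrt k\lambda_0$. Also $\|\y\|_2\le2\lambda_0$, because $\y/\lambda_0\in\mathcal C$. If $\lambda_0/\lambda_*$ is polylogarithmic, the search term is thus $\Ot\big((\|\y\|_1/\|\y\|_2+\sqrt k)\sqrt{dk}\big)$.
\end{remark}

\section{Query lower bounds for Lasso}\label{sec:lower}

\subsection{Set-finding problem}

Both reductions start from the following bound of Chen and de Wolf, with their bias parameter $p$ set to $1/m$. Bounded error means success probability at least $9/10$.

\begin{fact}[{\cite[Corollary~4.9]{CdW23}}]\label{fact:set}
Let $m\ge4$ be even and $3\le k\le d/3$. Let $\mathbf Z\in\{-1,1\}^{m\times d}$ have column sums $2$ on an unknown set $S$ of size $k$, and column sums $0$ elsewhere. Any bounded-error quantum algorithm that outputs a set $\widetilde S$ with $|S\triangle\widetilde S|\le k/200$ makes $\Omega(m\sqrt{dk})$ queries to $\mathbf Z$.
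\end{fact}

\subsection{Lower bound for incoherent designs}\label{sec:lower-inc}

\begin{theorem}\label{thm:lower}
There are constants $c,c'>0$ such that the following holds. Let $k\ge3$, $\epsilon\in(0,c]$, $R\ge\sqrt k$, and $d\ge n\ge c'(kR/\epsilon+k^2\ln d)$. There is a family of matrices $\X\in\{-1,1\}^{n\times d}$, with common $\y$ and $\lambda_*$, such that:
\begin{enumerate}
\item every member has $\rho=O(R)$ and $K_\epsilon=k$, and satisfies \eqref{eq:hyp} for all $|\A|\le k$ with $\alpha\le1/2$ and $\gamma^{-1}=O(R)$;
\item any bounded-error quantum algorithm that, on this family, outputs $\widetilde\bbeta$ with $\mathcal L^{(\lambda_*)}(\widetilde\bbeta)-\min\mathcal L^{(\lambda_*)}\le\lambda_*\epsilon\|\widetilde\bbeta\|_1$ makes $\Omega(R\epsilon^{-1}\sqrt{dk})$ queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\xi=10^{-6}$, $c=\xi/10$, $\mu=\lfloor\xi/\epsilon\rfloor\ge10$, and $m=2\lceil R\mu\rceil=\Theta(R/\epsilon)$. By Hoeffding's inequality, there is a sign matrix $\mathbf D$ with $n-m-\mu$ rows whose distinct columns have inner products at most $\sqrt{6n\ln d}$ in absolute value. Given $\mathbf Z$ as in Fact~\ref{fact:set}, form $\X$ by stacking $\mathbf Z$, then $\mu$ rows of ones, then $\mathbf D$. Let $\y$ equal $1$ on the first $m+\mu$ rows and $0$ on the others, and let $\lambda_*=\mu+1$. Then $\epsilon\lambda_*\le2\xi$. Moreover, $\X_j^\top\y$ equals $\mu+2$ for $j\in S$ and $\mu$ for $j\notin S$.

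\emph{Parameters.} The matrix $\mathbf G=\X^\top\X$ has diagonal entries $n$. For large $c'$, its other entries are at most $m+\mu+\sqrt{6n\ln d}\le\xi n/k$ in absolute value. For $|\A|\le k$, a Neumann series then shows that the entries of $n\mathbf G_{\A\A}^{-1}\mathbf1$ lie in $[1-2\xi,1+2\xi]$, that $\|\mathbf G_{\A\A}^{-1}\|_2\le2/n$, and that $\|\X_\A^+\X_j\|_1\le2\xi$ for $j\notin\A$. So for $\bv=(\Id-\X_\A\X_\A^+)\y$ and $j\notin\A$,
\[
\X_j^\top\bv\ge\mu-2\xi(\mu+2)\ge\frac\mu2,\qquad
\|\bv\|_1\le\|\y\|_1+\sqrt n\|\X_\A\X_\A^+\y\|_2\le m+\mu+\sqrt{2k}(\mu+2)=O(R\mu).
\]
This gives \eqref{eq:hyp} with $\gamma^{-1}=O(R)$.

For $\mu+\frac12\le\lambda\le\mu+2=\lambda_0$, consider the vector that equals $(\mu+2-\lambda)\mathbf G_{SS}^{-1}\mathbf1$ on $S$ and vanishes elsewhere. It is nonnegative. Its residual has inner product $\lambda$ with each column in $S$, and inner product within $3\xi$ of $\mu$ with every other column. By the KKT conditions it is $\hat\bbeta(\lambda)$. Since $\mu+3\xi<(1-\epsilon)\lambda_*$, we get $K_\epsilon=k$. The bound on $\|\bv\|_1$ gives $\rho=O(R\mu)/\lambda_*=O(R)$.

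\emph{Recovering $S$.} Let $\hat\bbeta$ and $\br$ be the solution and residual at $\lambda_*$. The entries of $\hat\bbeta$ on $S$ lie within $2\xi/n$ of $1/n$. Put $\bDelta=\widetilde\bbeta-\hat\bbeta$ and $x=n\|\bDelta\|_2/\sqrt k$, so that $\|\bDelta_S\|_1\le xk/n$. Expanding the square and using the KKT conditions,
\[
\mathcal L^{(\lambda_*)}(\widetilde\bbeta)-\mathcal L^{(\lambda_*)}(\hat\bbeta)
=\frac12\|\X\bDelta\|_2^2+\sum_j\big(\lambda_*|\widetilde\beta_j|-\widetilde\beta_j\X_j^\top\br\big)
\ge\frac12\|\X\bDelta\|_2^2+\frac12\|\bDelta_{S^c}\|_1 .
\]
By assumption the left-hand side is at most $2\xi\big((2+x)k/n+\|\bDelta_{S^c}\|_1\big)$. Hence
\[
\frac12\|\X\bDelta\|_2^2+\frac14\|\bDelta_{S^c}\|_1\le2\xi(2+x)\frac kn .
\]
In particular $\|\bDelta\|_1\le2(1+x)k/n$, and so
\[
\|\X\bDelta\|_2^2\ge n\|\bDelta\|_2^2-\frac{\xi n}k\|\bDelta\|_1^2\ge\big(x^2-4\xi(1+x)^2\big)\frac kn .
\]
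The last two displays give $x^2\le12\xi(1+x)^2$, so $x\le1/100$. Let $\widetilde S=\{j:\widetilde\beta_j\ge1/(2n)\}$. Each $j\in S\triangle\widetilde S$ has $|\Delta_j|\ge1/(3n)$, so $|S\triangle\widetilde S|\le9x^2k\le k/200$. A query to $\X$ costs $O(1)$ queries to $\mathbf Z$, and Fact~\ref{fact:set} completes the proof.
\end{proof}

\begin{remark}
In this family the columns of $S$ join simultaneously. The family is finite, so adding one fixed and sufficiently small generic matrix to all its members makes them generic and preserves part~1. Since $\mathbf G_{\A\A}^{-1}\mathbf1$ is positive, no column leaves, and the first $k$ kinks are the joins of $S$. The next kink satisfies $\lambda_k\le\mu+\frac12\le(1-\epsilon)\lambda_*$. It also satisfies $\lambda_k\ge\mu/2$, because the formula for $\hat\bbeta(\lambda)$ violates the KKT conditions at $\lambda=\mu/2$. So the output of Theorem~\ref{thm:incoherent} with $T=k$ reveals $S$, and $L=O(1)$. The term $\sqrt{Td}/(\gamma\epsilon)$ in that theorem is therefore necessary.
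\end{remark}

\subsection{Lower bound for Gaussian designs}

We now hide $\mathbf Z$ in the signs of a matrix whose law is close to Gaussian. Call a pair $(\y,\lambda_*)$ \emph{admissible} for $\X$ if $\lambda_*<\lambda_0\le3\lambda_*$ and at most $2k$ columns are active at each $\lambda\ge2\lambda_*/3$. By Theorem~\ref{thm:gauss}, with high probability over $\X$, every admissible pair can be handled with $\Ot(\sqrt{ndk}+nk)$ queries.

\begin{theorem}\label{thm:lower-gauss}
There is a constant $c>0$ such that the following holds for $d\ge16n$ and $3\le k\le cn/\ln^2d$. Suppose that, for all $\X$ in a set of standard Gaussian measure at least $0.99$ and all pairs admissible for $\X$, a quantum algorithm with $q$ queries outputs $\hat\bbeta(\lambda_*)$ with probability at least $0.99$. Then $q=\Omega\big(\sqrt{ndk/\ln d}\big)$.
\end{theorem}
\begin{proof}
Take $\mathbf Z$ as in Fact~\ref{fact:set}, with $m$ to be fixed below. Independently draw uniform $\y\in\{-1,1\}^n$ and $\bsigma\in\{-1,1\}^d$, uniform indices $R_{ij}\in[m]$, and $G_{ij}\sim\mathcal N(0,1)$. Set
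\[
X_{ij}=y_i\sigma_jZ_{R_{ij},j}|G_{ij}| .
\]
A query to $\X$ costs $O(1)$ queries to $\mathbf Z$. Let $\theta=2/m$, $\mu=\theta n\sqrt{2/\pi}$, $\lambda_*=\mu/2$, and $\mathbf b=\X^\top\y$. Each $\sigma_jb_j$ is a sum of $n$ independent sub-Gaussian variables. Its mean is $\mu$ for $j\in S$ and $0$ otherwise. With probability $1-O(1/d)$, all these sums are within $O(\sqrt{n\ln d})$ of their means. Choose an even $m=\Theta(\sqrt{n/\ln d})$ small enough that this deviation is at most $\mu/12$. For small $c$ we have $m\ge4$, and $d$ is large.

\emph{The law of $\X$.} The density of $\X$ with respect to the standard Gaussian law is
\[
\mathbb E_{\y,\bsigma}\prod_{i\in[n],\,j\in S}(1+\theta y_i\sigma_j\sign X_{ij}).
\]
With independent copies $\y'$ and $\bsigma'$, its second moment is
\[
\mathbb E\prod_{i\in[n],\,j\in S}(1+\theta^2y_iy_i'\sigma_j\sigma_j')
\le\mathbb E\,e^{\theta^2\langle\y,\y'\rangle\langle\bsigma_S,\bsigma_S'\rangle}
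\le\mathbb E\,e^{\theta^4n\langle\bsigma_S,\bsigma_S'\rangle^2/2}
\le(1-\theta^4nk)^{-1/2}.
\]
Here $\theta^4nk=O(k\ln^2d/n)=O(c)$. For small $c$, the law of $\X$ is thus within total variation distance $0.01$ of the Gaussian law. So with probability at least $0.95$ three things hold: $\X$ lies in the set on which the algorithm works; the bounds on $\mathbf b$ are valid; and, by Lemma~\ref{lem:gauss}(3),
\[
\|\X_B^\top\X_B-n\Id\|_2\le\xi n\quad\text{for all }|B|\le3k,\qquad\text{where }\xi=10^{-3}.
\]
We assume these from now on.

\emph{Restricted solutions.} Let $\lambda\ge\mu/3$ and $\soft(t)=\sign(t)\max\{|t|-\lambda,0\}$, applied entrywise. The vector $\soft(\mathbf b)$ is supported in $S$ and has Euclidean norm at most $\mu\sqrt k$. Let $B\supseteq S$ with $|B|\le3k$, let $\bbeta$ solve the Lasso for $\X_B$, and put $\mathbf e=(\X_B^\top\X_B-n\Id)\bbeta$. The KKT conditions say that $n\bbeta=\soft(\mathbf b_B-\mathbf e)$. Since $\soft$ is $1$-Lipschitz, $n\|\bbeta\|_2\le\mu\sqrt k+\xi n\|\bbeta\|_2$. Hence
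\begin{equation}\label{eq:soft}
\|n\bbeta-\soft(\mathbf b_B)\|_2\le\|\mathbf e\|_2\le2\xi\mu\sqrt k .
\end{equation}
An active $j\in B\setminus S$ has $|b_j-e_j|\ge\lambda$, so $|e_j|\ge\mu/4$. By \eqref{eq:soft}, at most $64\xi^2k<k$ columns of $B\setminus S$ are active.

\emph{The full solution.} Among the sets $B\supseteq S$ of size $2k$, choose one with the least optimal value. Its solution $\bbeta$ vanishes at some index of $B\setminus S$. Exchanging that index for any $j\notin B$ cannot lower the optimal value. So $\bbeta$ is also optimal after the exchange, and it satisfies the KKT condition at $j$. Thus $\bbeta$ solves the full problem.

If $k$ columns outside $S$ were active, adding them to $B$ would give a set of size at most $3k$ that contradicts the previous paragraph. So at most $2k$ columns are active. They are linearly independent, which makes the solution unique. Since $|\lambda_0-\mu|\le\mu/12$, the pair $(\y,\lambda_*)$ is admissible.

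At $\lambda=\lambda_*$ we have $|\soft(b_j)|\ge\mu/3$ for $j\in S$. By \eqref{eq:soft}, the set $\widetilde S=\{j:n|\hat\beta_j(\lambda_*)|\ge\mu/6\}$ satisfies $|S\triangle\widetilde S|\le144\xi^2k\le k/200$. The reduction succeeds with probability at least $0.95\cdot0.99>9/10$ for every $\mathbf Z$. Fact~\ref{fact:set} gives $q=\Omega(m\sqrt{dk})$.
\end{proof}

Taking $k=\Theta(n/\ln^2d)$ shows that, for $d\ge n^2$, the bound $\Ot(n\sqrt d)$ in Result~\ref{res:gauss} is optimal up to logarithmic factors.

\section{Discussion and future work}

We showed that the features of the Lasso path can be found at a cost proportional to the square root of the number that come close to activity, although each discovery changes the rest of the path. Quantum estimates only decide which columns are read. Every number in the output comes from classical LARS on those columns, and this is why the path is exact.

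Several questions remain. The term $nM^2$ dominates the time when $d$ is moderate, and we have no lower bound that justifies it. Our hard instances have $L=O(1)$ and $\alpha\le1/2$, so they do not determine the right dependence on $L$ or on $1-\alpha$. The lower bound for Gaussian designs uses a response that is correlated with $\X$, and it does not cover an independent $\y$. Finally, for designs with many nearly parallel columns, it would be useful to know whether allowing a small error lets one replace $K_\epsilon$ by the number of features that the output uses.

\begin{thebibliography}{99}
\small
\bibitem{Amb10} A.~Ambainis. Quantum search with variable times. \emph{Theory of Computing Systems} 47, 2010.
\bibitem{AKV23} A.~Ambainis, M.~Kokainis, and J.~Vihrovs. Improved algorithm and lower bound for variable time quantum search. arXiv:2302.06749, 2023.
\bibitem{AG23} S.~Apers and S.~Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215, 2023.
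\bibitem{BTT22} S.~Beigi, L.~Taghavi, and A.~Tajdini. Time and query optimal quantum algorithms based on decision trees. arXiv:2105.08309, 2021.
\bibitem{BVZ25} A.~Bellante, S.~Vanerio, and S.~Zanero. Quantum sparse recovery and quantum orthogonal matching pursuit. arXiv:2510.06925, 2025.
\bibitem{BHMT02} G.~Brassard, P.~H\o yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics} 305, 2002.
\bibitem{CdW23} Y.~Chen and R.~de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. \emph{ICALP}, 2023. arXiv:2110.13086.
\bibitem{DS01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DLPRV25} J.~F. Doriguello, D.~Lim, C.~S. Pun, P.~Rebentrost, and T.~Vaidya. Quantum algorithms for the pathwise Lasso. \emph{Quantum} 9:1674, 2025. arXiv:2312.14141.
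\bibitem{EHJT04} B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani. Least angle regression. \emph{Annals of Statistics} 32, 2004.
\bibitem{EVR12} L.~El Ghaoui, V.~Viallon, and T.~Rabbani. Safe feature elimination in sparse supervised learning. \emph{Pacific Journal of Optimization} 8, 2012.
\bibitem{Gil08} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 2008.
\bibitem{HMW03} P.~H\o yer, M.~Mosca, and R.~de Wolf. Quantum search on bounded-error inputs. \emph{ICALP}, 2003.
\bibitem{KP17} I.~Kerenidis and A.~Prakash. Quantum recommendation systems. \emph{ITCS}, 2017.
\bibitem{LV21} Y.~T. Lee and S.~S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.
\bibitem{LL16} C.~Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester. \emph{Theory of Computing} 12, 2016.
\bibitem{LJ25} C.~Liu and Z.~Ji. Accelerating regression tasks with quantum algorithms. arXiv:2509.24757, 2025.
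\bibitem{MY12} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. \emph{ICML}, 2012. arXiv:1205.0079.
\bibitem{OV25} \'E.~Objois and A.~Vladu. Adaptive sparsification for linear programming. arXiv:2510.08348, 2025.
\bibitem{OPT00} M.~R. Osborne, B.~Presnell, and B.~A. Turlach. A new approach to variable selection in least squares problems. \emph{IMA Journal of Numerical Analysis} 20, 2000.
\bibitem{Tib96} R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society B} 58, 1996.
\bibitem{TBF12} R.~Tibshirani, J.~Bien, J.~Friedman, T.~Hastie, N.~Simon, J.~Taylor, and R.~J. Tibshirani. Strong rules for discarding predictors in lasso-type problems. \emph{Journal of the Royal Statistical Society B} 74, 2012.
\bibitem{Tib13} R.~J. Tibshirani. The lasso problem and uniqueness. \emph{Electronic Journal of Statistics} 7, 2013.
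\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Vih25} J.~Vihrovs. Quantum search on computation trees. arXiv:2505.22405, 2025.
\bibitem{WWY15} J.~Wang, P.~Wonka, and J.~Ye. Lasso screening rules via dual polytope projection. \emph{Journal of Machine Learning Research} 16:1063--1101, 2015.
\end{thebibliography}

\appendix
\section{Summary of symbols}

\begin{center}
\begin{tabular}{|c|l|}
\hline
Symbol&Meaning\\\hline
$s=1/\lambda$&Inverse penalty\\
$\br(\lambda)$, $\bu(s)$, $\mathcal C$&Residual, dual path, dual feasible set\\
$\rho$&Normalised $\ell_1$-length of the dual path\\
$K_\epsilon$, $T$, $M$&Number of nearly active columns, number of kinks, and their sum\\
$\alpha$, $\gamma$, $L$&Mutual incoherence, mutual overlap, logarithmic range of penalties\\
$\A$, $\W$&Active set, working set\\
$s^\W$&First time a column outside $\W$ is active\\
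$\tau$, $N=2^\ell$&Clock and its limit in one run\\
$H$, $g$&Activity threshold and margin in clock units\\
$h$, $\Phi$&Number of stages of the load test, load of a list\\\hline
\end{tabular}
\end{center}

\end{document}
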